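\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\Sv}{\mathfrak{S}}
\newcommand{\scal}[1]{\langle #1\rangle}

\title{Slow convergence of dual ascent in Hankel low rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson, Carlsson and Olsson apply dual ascent, and an augmented version of it, to low rank approximation under linear constraints. For large $N$ we give an explicit $N\times N$ Hankel data matrix on which the multipliers, under the Hankel constraint, keep a relative error of at least $1/6$ for a number of iterations that is doubly exponential in $N$ for the augmented scheme. For the plain scheme with step lengths $1/(n+1)$ the number is triply exponential.

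We also determine how far their $o(1/n)$ estimate of the dual error in the augmented scheme can be improved for real square matrices. If the solution has rank $r\le N-2$ and $d=N-r-1$, the error is $O(n^{-1-1/(2^d-1)})$ under every linear constraint. The Hankel constraint attains this rate at every prescribed solution, for suitable data that need not be Hankel. All the examples are degenerate, in the sense that the limiting matrix in the thresholding step has singular values at the threshold.
\end{abstract}

\section{Introduction and Motivation}

Let $F$ be a real $N\times N$ matrix and $\M$ a linear subspace of such matrices. Structured low rank approximation asks for a minimizer over $\M$ of
\[
\N_F(X)=\sigma_0^2\,\rank(X)+\|X-F\|^2,
\]
where $\|\cdot\|$ is the Frobenius norm. In frequency estimation $\M$ is the space of Hankel matrices. By scaling we assume throughout that $\sigma_0=1$.

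Andersson, Carlsson and Olsson \cite{ACO} approach the problem by maximizing the dual function
\[
g_\alpha(\Lambda)=\min_X\ \N_F^{**}(X)+\frac\alpha2\|X\|^2+\scal{X,\Lambda},\qquad \Lambda\in\M^\perp .
\]
Here $\N_F^{**}$ is the convex envelope, computed in \cite{LO}, and $\alpha\ge0$ is an augmentation parameter. Their algorithms have the form
\begin{equation}\label{scheme}
X^{n+1}=\Sv_{f_\alpha}\Big(F-\frac{\Lambda^n}{2}\Big),\qquad
\Lambda^{n+1}=\Lambda^n+\alpha_n\Proj_{\M^\perp}X^{n+1},\qquad \Lambda^0=0 .
\end{equation}
The map $\Sv_f$ applies $f$ to the singular values of a matrix. The function $f_0$ is hard thresholding, so that $f_0(x)=0$ for $x<1$ and $f_0(x)=x$ for $x\ge1$, and
\[
f_\alpha(x)=\min\Big(\frac2\alpha(x-1)_+,\ \frac{x}{1+\alpha/2}\Big),\qquad \alpha>0 .
\]
We allow all step lengths of the form
\begin{equation}\label{steps}
\alpha_n=\alpha+\beta_n,\qquad 2\ge\beta_0\ge\beta_1\ge\dots\ge0 .
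\end{equation}
This covers the three methods compared in \cite[Section 7.1]{ACO}:
\begin{itemize}
\item dual ascent (DA), with $\alpha=0$ and $\beta_n=1/(n+1)$;
\item augmented dual ascent (ADA), with $\alpha>0$ and $\beta_n=0$;
\item modified ADA, with $\alpha>0$ and $\beta_n=2/(n+1)^2$.
\end{itemize}

For ADA, Theorem 6.5 and Corollary 5.3 of \cite{ACO} show that $X^n$ and $\Lambda^n$ have limits $X^\star$ and $\Lambda^\star$, and that the dual error
\[
\delta_n=g_\alpha(\Lambda^\star)-g_\alpha(\Lambda^n)
\]
is $o(1/n)$. (The corollary uses a slightly different dual function, with the same rate; see Section \ref{sec:prel}.) No rate is given for the multipliers. The proof uses neither the rank functional nor the Hankel structure, and the experiments mostly show fast convergence. One may therefore hope for much better estimates in the Hankel case. We show that, in the worst case, no linear constraint on real square matrices gives slower convergence than the Hankel constraint.

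\subsection{Contributions and Results}

Rows and columns are numbered from $0$. Put $s_j=(-1)^{\lfloor j/2\rfloor}$ and
\[
D_d=\diag(s_0,\dots,s_{d-1},0)=\diag(1,1,-1,-1,1,1,\dots,0).
\]
Let $F_N$ be the $N\times N$ Hankel matrix obtained by averaging $D_{N-1}$ along its antidiagonals. Each entry of $F_N$ is $0$ or $\pm1/m$ for an integer $1\le m\le N$.

\begin{theorem}\label{t1}
Let $\M$ be the Hankel matrices and $F=F_N$. For every $\alpha\ge0$ the function $g_\alpha$ has the unique maximizer $\Lambda^\star=2(F_N-D_{N-1})$. If $N$ exceeds an absolute constant, then the scheme \eqref{scheme}--\eqref{steps} satisfies
\[
\|\Lambda^n-\Lambda^\star\|\ge\tfrac16\|\Lambda^\star\|
\quad\text{as long as}\quad
\sum_{i<n}\alpha_i\le2^{2^{N/3}}\ \text{ and }\ \sum_{i<n}\beta_i^2\le\frac{N}{\ln^2N}.
\]
In particular this holds for $n\le2^{2^{N/3}}/\alpha$ in ADA, and for $n\le2^{2^{2^{N/3}}}$ in DA.
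\end{theorem}

Theorem \ref{t1full} gives a version with explicit constants. Take $N=100$, about the size used in the experiments of \cite{ACO}, and $\alpha\le1$. The relative error of the multiplier then exceeds $1/5$ during the first $10^{300}$ iterations of all three methods, and during the first $10^{10^{300}}$ iterations of DA.

The other two results concern ADA as $n\to\infty$. For an integer $\ell\ge1$ put $\rho_\ell=1/(2^{\ell+1}-2)$. We say that ADA \emph{converges with degree $\ell$} if
\begin{equation}\label{degree}
\|\Lambda^n-\Lambda^\star\|\asymp n^{-\rho_\ell},\qquad
\|X^n-X^\star\|\asymp n^{-1/2-\rho_\ell},\qquad
\delta_n\asymp n^{-1-2\rho_\ell}.
\end{equation}
Here $\asymp$ denotes upper and lower bounds for all large $n$, with positive constants that may depend on $F$, $\M$ and $\alpha$. If the three upper bounds hold, we say that the degree is \emph{at most} $\ell$.

\begin{theorem}\label{t2}
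Fix $\alpha>0$, and let $\M$ be the Hankel matrices and $F=F_N$. For all sufficiently large $N$ there is an integer $\ell$ with $N/4\le\ell\le N-2$ such that ADA converges with degree $\ell$.
\end{theorem}

Thus $o(1/n)$ cannot be replaced by $O(n^{-1-\varepsilon})$ with $\varepsilon>0$ independent of the matrix size, even when both the data and the constraint are Hankel. For general data we find the exact worst case.

\begin{theorem}\label{t3}
Consider real $N\times N$ matrices, and let $\alpha>0$ and $0\le r\le N-2$.
\begin{enumerate}
\item[(a)] For every subspace $\M$ and every $F$ such that $\rank(X^\star)=r$, ADA converges with degree at most $N-r-1$.
\item[(b)] Let $\M$ be the Hankel matrices. For every $X^\star\in\M$ of rank $r$ there is an $F$, not necessarily Hankel, for which ADA converges to $X^\star$ with degree $N-r-1$.
\end{enumerate}
\end{theorem}

These are worst case results. In all our examples $1$ is a singular value of $F-\Lambda^\star/2$, and when it is not, ADA converges geometrically (Theorem \ref{upper}). Theorem \ref{t1} concerns only the multipliers: the primal iterates of ADA always satisfy $\|X^{n+1}-X^\star\|\le\|\Lambda^\star\|/(\alpha\sqrt n)$, by \eqref{compare} and \eqref{three} below. We do not determine the exact value of $\ell$ in Theorem \ref{t2}.

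\subsection{Related work}

For general convex functions, the $o(1/t)$ decay along gradient flows admits no uniform improvement, even in one variable \cite{SW}. The functions that show this are constructed for the purpose, and they say nothing about the functional $\N_F$.

The closest earlier work concerns degenerate semidefinite feasibility problems. Sturm \cite{Sturm} proved a H\"older error bound with exponent $2^{-d}$, where $d$ is the number of facial reduction steps, called the singularity degree. He showed that this exponent is sharp by a chain of constraints, each of which costs a square root. Drusvyatskiy, Li and Wolkowicz \cite{DLW} deduced the rate $O(n^{-\rho_d})$ for alternating projections; see also \cite{BLY}. Theorem \ref{t3}(a) adapts these arguments to ADA. It also uses a growth estimate of the kind studied in \cite{CDZ,ZS}, which we prove directly. Ochiai, Sekiguchi and Waki \cite{OSW} showed that the rate of \cite{DLW} is attained for $d=2$ and $3\times3$ matrices, by starting near a slowest curve. We also use a slow curve in Section \ref{sec:hankel}.

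Singularity degree growing linearly with the size is known in some structured problems, such as positive semidefinite completion \cite{Tanigawa} and Shor relaxations, where the construction in \cite{Hu} uses Hankel matrices. A large singularity degree does not by itself force the corresponding slow rate \cite[Example 3.2]{OSW}. Nor does it say what happens from a prescribed starting point.

Our contribution is the lower bounds, where the subspace is fixed in advance and cannot be designed to contain Sturm's chain. We produce such a chain in the Hankel problem by using both sides of the condition $-I\preceq W\preceq I$, through the relation $s_{j-1}=-s_{j+1}$. We then control the iteration from $\Lambda^0=0$, which in Theorems \ref{t1} and \ref{t2} is far from the solution. We know of no earlier lower bounds for \eqref{scheme} under the Hankel constraint.

\section{Preliminaries}\label{sec:prel}

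We write $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm and $|\cdot|$ for the Euclidean norm of a vector. A \emph{contraction} is a matrix of operator norm at most $1$. Distances are measured in the Frobenius norm.

Put $W=F-\Lambda/2$, which ranges over the affine space $\A=F+\M^\perp$. In the Hankel case $\A$ consists of the matrices with the same antidiagonal sums as $F$. The scheme \eqref{scheme} becomes
\begin{equation}\label{Wscheme}
W^0=F,\qquad X^{n+1}=\Sv_{f_\alpha}(W^n),\qquad W^{n+1}=W^n-\frac{\alpha_n}2\Proj_{\M^\perp}X^{n+1}.
\end{equation}
The minimum defining $g_\alpha(\Lambda)$ is attained at $\Sv_{f_\alpha}(W)$ \cite[Section 6]{ACO}. Inserting this matrix gives
\begin{equation}\label{dual}
g_\alpha(\Lambda)=\|F\|^2-2\sum_j\int_0^{\sigma_j(W)}f_\alpha(x)\,dx .
\end{equation}

In the rest of this section we consider ADA. The dual function in \cite[Corollary 5.3]{ACO} is
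\[
h(\Lambda)=\min_X\ \N_F^{**}(X)+\frac\alpha2\|\Proj_\M X\|^2+\scal{X,\Lambda}.
\]
Clearly $h\le g_\alpha$. For $\Lambda=\Lambda^{n+1}$ the minimum is attained at $X^{n+1}$, which gives $h(\Lambda^{n+1})=g_\alpha(\Lambda^n)+\frac\alpha2\|\Proj_{\M^\perp}X^{n+1}\|^2$. Hence the error in $h(\Lambda^{n+1})$ lies between $\delta_{n+1}$ and $\delta_n$, and our rates for $\delta_n$ apply to $h$ as well.

Define
\[
\Psi(W)=\frac\alpha2\sum_j\int_0^{\sigma_j(W)}f_\alpha(x)\,dx,\qquad \Phi=\Psi|_\A-\min_\A\Psi,
\]
and let $\Sol\subset\A$ be the zero set of $\Phi$. The conjugate of an $\alpha$-strongly convex function has a $1/\alpha$-Lipschitz gradient. Since \eqref{dual} is valid for all matrices $\Lambda$, it follows that $\Psi$ is convex, with the $1$-Lipschitz gradient $\frac\alpha2\Sv_{f_\alpha}$. Thus ADA is gradient descent on $\Phi$ with unit steps, and $\delta_n=\frac4\alpha\Phi(W^n)$. We use two standard inequalities for this method (see \cite[Lemma 2.3]{BT}):
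\begin{gather}
\Phi(W^{n+1})\le\Phi(W^n)-\tfrac12\|W^{n+1}-W^n\|^2,\label{descent}\\
2K\Phi(W^{n+K})+\|W^{n+K}-G\|^2\le\|W^n-G\|^2+2K\Phi(G).\label{compare}
\end{gather}
The second holds for all $G\in\A$ and $K\ge1$. It shows in particular that the distance from $W^n$ to any point of $\Sol$ is nonincreasing.

Let $W^\star\in\Sol$, and let $X^\star=\Sv_{f_\alpha}(W^\star)\in\M$ have rank $r$. The function $f_\alpha$ vanishes on $[0,1]$ and maps $(1,\infty)$ bijectively onto $(0,\infty)$. Therefore
\begin{equation}\label{Bset}
\B:=\{W:\Sv_{f_\alpha}(W)=X^\star\}=\{W_0+UEV^T:\|E\|_\op\le1\}.
\end{equation}
Here $W_0$ is obtained by applying $f_\alpha^{-1}$ to the nonzero singular values of $X^\star$, and the columns of $U$ and $V$ are orthonormal bases of the kernels of $(X^\star)^T$ and $X^\star$.

\begin{proposition}\label{growth}
For $W\in\A$ we have
\begin{equation}\label{three}
\tfrac\alpha2\|\Sv_{f_\alpha}(W)-X^\star\|\le\sqrt{2\Phi(W)}\le\dist(W,\B).
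\end{equation}
In particular $\Sol=\A\cap\B$. For $W$ near $W^\star$ the three quantities are comparable.
\end{proposition}

\begin{proof}
The function $\Psi(W)-\Psi(W^\star)-\frac\alpha2\scal{X^\star,W-W^\star}$ is nonnegative, vanishes on $\B$ and has a $1$-Lipschitz gradient. It equals $\Phi$ on $\A$, and this gives \eqref{three}.

Let $X=\Sv_{f_\alpha}(W)$, and suppose that $\eta=\|X-X^\star\|$ is small. We show that $\dist(W,\B)=O(\eta)$. Split a singular value decomposition of $W$ after the $r$ largest values, and write accordingly $W=W_1+W_2$ and $X=X_1+X_2$. The Eckart--Young theorem gives $\|X_2\|\le\eta$, so $\|X_1-X^\star\|\le2\eta$.

By \cite{ACP}, $\Sv_\chi$ is Lipschitz whenever $\chi$ is Lipschitz and $\chi(0)=0$. The $r$ nonzero singular values of $X_1$ and $X^\star$ are bounded away from $0$, so we may choose a fixed such $\chi$ that equals $f_\alpha^{-1}$ at these values. This gives $W_1=W_0+O(\eta)$. Choosing instead $\chi=1$ at these values shows that the projections onto the kernels of $W_1^T$ and $W_1$ are $UU^T+O(\eta)$ and $VV^T+O(\eta)$.

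Let $W_2'$ be the contraction obtained by truncating the singular values of $W_2$ at $1$. Since $(x-1)_+\le(1+\alpha/2)f_\alpha(x)$, we have $W_2=W_2'+O(\eta)$. Altogether $W=W_0+U(U^TW_2'V)V^T+O(\eta)$.
\end{proof}

The next two propositions turn geometric information into rates. In both, $W^\star$ is the limit of the iterates and $t_n=\|W^n-W^\star\|$. The first is standard; compare \cite{BLY,DLW}.

\begin{proposition}\label{fast}
Suppose that $\dist(W^n,\Sol)\le C\Phi(W^n)^{1/p}$ for all large $n$, where $p=2^{\ell+1}$. If $\ell=0$, then ADA converges geometrically. If $\ell\ge1$, it converges with degree at most $\ell$.
\end{proposition}

\begin{proof}
Write $\Phi_n=\Phi(W^n)$, which we may assume is positive for all $n$. By convexity, $\Phi_n\le\|W^{n+1}-W^n\|\dist(W^n,\Sol)$. Hence \eqref{descent} gives $\Phi_{n+1}\le\Phi_n-c\Phi_n^{2-2/p}$ for large $n$, with $c>0$. For $p=2$ this is geometric decay. For $p>2$ it shows that $\Phi_n^{-(1-2/p)}$ increases by at least a positive constant in each step, so $\Phi_n=O(n^{-p/(p-2)})$.

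Since distances to points of $\Sol$ do not increase, $t_n\le2\dist(W^n,\Sol)$. This gives the estimate for $\Lambda^n$, and \eqref{three} gives the estimate for $X^n$.
\end{proof}

Fix $p=2^{\ell+1}\ge4$, $a\ge1$ and $0<\tau\le1/(4a^2)$. Call $W\in\A$ \emph{flat} if $t=\|W-W^\star\|$ lies in $(0,\tau]$ and there is a $G\in\A$ with
\[
\|G-W\|\le t/4,\qquad \Phi(G)\le(at)^p .
\]

\begin{proposition}\label{slow}
Suppose that
\begin{enumerate}
\item[(i)] $t_n\le C\Phi(W^n)^{1/p}$ for all large $n$;
\item[(ii)] some iterate is flat;
\item[(iii)] every iterate with $0<t_n\le\tau$ and $\Phi(W^n)\le(8at_n)^p$ is flat.
\end{enumerate}
Then ADA converges with degree $\ell$.
\end{proposition}

\begin{proof}
Let $W^n$ be flat, and put $t=t_n$ and $K=\lfloor t^{2-p}/(16a^p)\rfloor$. The bound on $\tau$ gives $K\ge1$, and so $K\ge t^{2-p}/(32a^p)$. With $G$ as in the definition of flatness, the right hand side of \eqref{compare} is at most $t^2/16+t^2/8\le t^2/4$. Since $\|G-W^\star\|\ge3t/4$, we obtain
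\[
t_{n+K}\ge t/4,\qquad \Phi(W^{n+K})\le\frac{t^2}{8K}\le4(at)^p\le(8at_{n+K})^p .
\]
By (iii), $W^{n+K}$ is flat.

Starting from (ii), we thus find indices $n_0<n_1<\dots$ with $t_{n_{i+1}}\ge t_{n_i}/4$ and $n_{i+1}\ge t_{n_i}^{2-p}/(32a^p)$. For $n_{i+1}\le n\le n_{i+2}$ it follows that
\[
t_n\ge t_{n_i}/16\ge\tfrac1{16}(32a^pn)^{-1/(p-2)} .
\]
This is the first lower bound in \eqref{degree}. The other two follow from (i) and Proposition \ref{growth}. The upper bounds follow from (i) and Proposition \ref{fast}.
\end{proof}

\section{Stalling of the multipliers}\label{sec:stall}

In this section and the next, $\M$ is the space of Hankel matrices, $d=N-1$, $D=D_d$ and $F=F_N=\Proj_\M D$. Thus $\A=D+\M^\perp$.

The matrix $D$ is the only contraction in $\A$. Indeed, suppose that a contraction $W\in\A$ agrees with $D$ in all rows and columns of index less than $j$. The sum over antidiagonal $2j$ then forces $W_{jj}=D_{jj}$. If $j<d$, this entry is $\pm1$, so the other entries of row and column $j$ vanish. The claim follows by induction. By \eqref{dual}, $\Lambda^\star=2(F-D)$ is therefore the unique maximizer of $g_\alpha$, for every $\alpha\ge0$.

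Each nonzero antidiagonal of $F$ has an odd length $m\le N$ and contributes $1/m$ to $\|F\|^2$. The length $1$ occurs once and every other length at most twice. Hence
\begin{equation}\label{Fnorm}
1\le\|F\|^2\le1+\ln N\le N .
\end{equation}

We next construct matrices in $\A$ that are far from $D$ but almost contractive. Define symmetric matrices $B_0,\dots,B_{d-1}$ by
\[
x^TB_0x=-x_0^2,\qquad x^TB_jx=s_j(x_{j-1}x_{j+1}-x_j^2)\quad(1\le j<d).
\]
The matrices $B_j$ with $j\ge1$ lie in $\M^\perp$, are mutually orthogonal and satisfy $\|B_j\|^2=3/2$. For a sign $s$ let $P_s=\{j<d:s_j=s\}$. We write a vector as $x=x'+x''$, where $x'$ is supported on $P_s$ and $x''$ on its complement.

\begin{proposition}\label{chain}
Let $0\le\mu_0\le\dots\le\mu_d\le\theta$, where $0<\theta\le1$. For $s=\pm1$ and $x\in\mathbb R^N$,
\[
|x|^2-s\,x^T\Big(D+\sum_{j=0}^{d-1}\mu_jB_j\Big)x
\ \ge\ \sum_{j\in P_s}\Big(\mu_j-\frac{\mu_{j+1}^2}{\theta}\Big)x_j^2+(1-\theta)|x''|^2 .
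\]
\end{proposition}

\begin{proof}
The left hand side is at least
\[
\sum_{j\in P_s}\mu_jx_j^2+|x''|^2-\sum_{j=1}^{d-1}\mu_j|x_{j-1}x_{j+1}| .
\]
Since $s_{j-1}=-s_{j+1}$, we can write $\{j-1,j+1\}=\{i,l\}$ with $l\notin P_s$. Then
\[
\mu_j|x_ix_l|\le\frac{\mu_j^2}{2\theta}x_i^2+\frac\theta2x_l^2,\qquad\text{and}\qquad \frac{\mu_j^2}{2\theta}\le\frac\theta2 .
\]
Each index $i$ occurs in at most two of the products, with weights at most $\mu_{i+1}$. The coefficient of $x_i^2$ is therefore reduced by at most $\mu_{i+1}^2/\theta$ if $i\in P_s$, and by at most $\theta$ otherwise.
\end{proof}

The next proposition limits how fast the iterates can move away from an almost contractive matrix.

\begin{proposition}\label{fejer}
Let $\alpha\ge0$ and assume \eqref{steps}. If $G\in\A$ and $\|G\|_\op\le1+\varepsilon$, then
\[
\|W^n-G\|^2\le\|F-G\|^2+2N\varepsilon\sum_{i<n}\alpha_i+\|F\|^2\sum_{i<n}\beta_i^2 .
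\]
\end{proposition}

\begin{proof}
Write $X=X^{i+1}$. Whenever $f_\alpha(x)>0$, we have $x=\max(1,f_\alpha(x))+\frac\alpha2f_\alpha(x)$. Hence $\scal{X,W^i}\ge\max(\|X\|_*,\|X\|^2)+\frac\alpha2\|X\|^2$. For every $H\in\A$, the update \eqref{Wscheme} now gives
\begin{multline}\label{onestep}
\|W^{i+1}-H\|^2-\|W^i-H\|^2\\
\le\alpha_i\Big(\scal{X,H}-\max(\|X\|_*,\|X\|^2)+\frac{\beta_i-\alpha}4\|X\|^2\Big).
\end{multline}

First take $H=F$. Since $\beta_i\le2$ and $\scal{X,F}\le\frac14\|X\|^2+\|F\|^2$, the right hand side is at most $\alpha_i(\|F\|^2-\frac14\|X\|^2)$. As $W^0=F$, summation gives
\begin{equation}\label{mean}
\sum_{i<n}\alpha_i\|X^{i+1}\|^2\le4\|F\|^2\sum_{i<n}\alpha_i\qquad\text{for all }n .
\end{equation}
The numbers $\gamma_i=(\beta_i-\alpha)_+$ are nonincreasing. By summation by parts, \eqref{mean} remains true with $\alpha_i$ replaced by $\alpha_i\gamma_i$ on both sides. Since $\alpha_i\gamma_i\le\beta_i^2$, we get
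\[
\frac14\sum_{i<n}\alpha_i\gamma_i\|X^{i+1}\|^2\le\|F\|^2\sum_{i<n}\beta_i^2 .
\]
The Cauchy--Schwarz inequality, \eqref{mean} and \eqref{Fnorm} also give
\[
\sum_{i<n}\alpha_i\|X^{i+1}\|_*\le2\sqrt N\|F\|\sum_{i<n}\alpha_i\le2N\sum_{i<n}\alpha_i .
\]

Now take $H=G$. The right hand side of \eqref{onestep} is at most $\varepsilon\alpha_i\|X\|_*+\frac14\alpha_i\gamma_i\|X\|^2$. Summing and using the last two estimates completes the proof.
\end{proof}

\begin{theorem}\label{t1full}
Let $\alpha\ge0$, assume \eqref{steps}, and let $k$ be an integer with $0\le k\le N-4$. If $\sum_{i<n}\alpha_i\le2^{2^k}/N$, then
\[
\frac{\|\Lambda^n-\Lambda^\star\|}{\|\Lambda^\star\|}\ge
\sqrt{\frac{3(N-k-4)}{2N}}-\sqrt{\frac{N+k+2+2(1+\ln N)\sum_{i<n}\beta_i^2}{2N}} .
\]
\end{theorem}

\begin{proof}
Put $\mu_j=2^{-2^{k-j}}$, so that $\mu_j=\mu_{j+1}^2$, and let $G=D+\sum_{j=1}^{d-1}\mu_jB_j\in\A$. Proposition \ref{chain} with $\theta=1$ shows that $G+\mu_0B_0$ is a contraction. Hence $\|G\|_\op\le1+2^{-2^k}$.

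For $j>k$ we have $\mu_j^2\ge1-2^{k+1-j}$. Therefore
\[
\|G-D\|^2=\frac32\sum_{j=1}^{d-1}\mu_j^2\ge\frac32(N-k-4).
\]
For $1\le j<d$, antidiagonal $2j$ contributes $(1-\mu_j)^2+\mu_j^2/2$ to $\|G\|^2$. This is always at most $1$, and it is at most $1/2$ when $j>k$, since then $\mu_j\ge1/3$. Including the corner entry, we get $\|G\|^2\le(N+k)/2$. Since $F=\Proj_\M G$, it follows that $\|F-G\|^2\le(N+k)/2-1$. Proposition \ref{fejer} and \eqref{Fnorm} now give
\[
\|W^n-G\|^2\le\frac{N+k}2+1+(1+\ln N)\sum_{i<n}\beta_i^2 .
\]
Finally, $\frac12\|\Lambda^n-\Lambda^\star\|\ge\|G-D\|-\|W^n-G\|$ and $\frac12\|\Lambda^\star\|\le\|D\|\le\sqrt N$.
\end{proof}

To obtain Theorem \ref{t1}, take $k=\lceil N/3\rceil+1$. Then $2^{2^k}/N\ge2^{2^{N/3}}$ for large $N$. With $N/\ln^2N$ in place of $\sum\beta_i^2$, the lower bound tends to $1-\sqrt{2/3}>1/6$. The statement about DA follows from $\sum_{i<n}1/(i+1)\le1+\ln n$.

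For the figures in the introduction, take $N=100$ and $k=10$. All three methods have $\sum\beta_i^2<4.33$, so the lower bound exceeds $0.23$. It holds as long as $\sum_{i<n}\alpha_i\le10^{306}$.

\section{The asymptotic rate for Hankel data}

We now prove Theorem \ref{t2}. The idea is that the iterates reach a small neighborhood of $D$ so late that $\Phi$ is by then extremely small. This will force them to be flat for a large exponent $p$.

Consider ADA with a fixed $\alpha>0$, and let $N$ be large. Here $W^\star=D$, $X^\star=0$, $\Phi=\Psi|_\A$, and $\B$ is the set of contractions. Let $\V$ be the set of symmetric $W\in\A$ with $W_{ij}=0$ whenever $i+j$ is odd. Transposition and conjugation by $\diag((-1)^i)$ both fix $F$ and commute with $\Sv_{f_\alpha}$ and $\Proj_\M$. Hence all iterates lie in $\V$. Put $b=N^{-12}$.

\begin{proposition}\label{improve}
Let $0\le k\le d-1$. Suppose that $W\in\V$ satisfies
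\[
0<t:=\|W-D\|\le b,\qquad \|W\|_\op\le1+(bt)^{2^k}.
\]
Then $k\le d-2$, and there is a $G\in\V$ with $\|G-W\|\le t/4$ and $\Phi(G)\le(6t)^{2^{k+2}}$.
\end{proposition}

\begin{proof}
Put $Z=W-D$ and $\varepsilon=(bt)^{2^k}$, and let $r_j$ be the norm of row $j$ of $Z$. For $j<d$, the bound on row $j$ of $W$ and the sum over antidiagonal $2j$ give
\[
r_j^2\le3\varepsilon+2|Z_{jj}|,\qquad |Z_{jj}|\le2\sum_{i<j}r_i .
\]
By induction $r_j\le4N\varepsilon^{2^{-j-1}}$. Thus $r_j\le4Nbt$ for $j<k$, and $|Z_{kk}|\le8N^2bt$. If $k<j<d$ and $s_j=s_k$, a $2\times2$ principal minor of the positive semidefinite matrix $(1+\varepsilon)I-s_kW$ gives
\[
Z_{kj}^2\le(\varepsilon+|Z_{kk}|)(\varepsilon+|Z_{jj}|)\le18N^2bt^2 .
\]

Delete from $Z$ the rows and columns of index less than $k$, as well as the entries $(k,j)$ and $(j,k)$ with $k\le j<d$ and $s_j=s_k$, replacing them by zeros. Each deleted entry has modulus at most $5N^{-5}t$. The antidiagonals $2j$ with $j\le k$ now vanish. For $j>k$, add the entries deleted from antidiagonal $2j$ to the entry $(j,j)$. The resulting matrix $Z'$ satisfies
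\[
D+Z'\in\V,\qquad \|Z'-Z\|\le10N^{-3}t .
\]
If $k=d-1$, then $Z'=0$, which contradicts $\|Z\|=t>0$. Hence $k\le d-2$.

Put $\mu_j=t/N$ for $k<j\le d$, and $\mu_j=\frac12(6t)^{2^{k+1-j}}$ for $0\le j\le k$. This sequence is nondecreasing. The matrix
\[
G=D+Z'+\sum_{j=1}^{d-1}\mu_jB_j
\]
lies in $\V$, and $\|G-W\|\le10N^{-3}t+t\sqrt{3/(2N)}\le t/4$. We claim that $G+\mu_0B_0$ is a contraction. By \eqref{three} this gives $\Phi(G)\le\mu_0^2/2\le(6t)^{2^{k+2}}$, as required.

Fix a sign $s$ and write $x=x'+x''$ as in Section \ref{sec:stall}. Let $\xi$ be the part of $x'$ with indices greater than $k$, and $\zeta$ the part with indices at least $k$. The deletions ensure that $(x')^TZ'x'=\xi^TZ'\xi$ and $Z'x'=Z'\zeta$. Moreover,
\[
s\,\xi^TZ\xi=s\,\xi^TW\xi-|\xi|^2\le\varepsilon|\xi|^2 .
\]
Since $\|Z'\|\le2t$, we obtain
\begin{align*}
s\,x^TZ'x&\le11N^{-3}t|\xi|^2+4t|\zeta||x''|+2t|x''|^2\\
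&\le11N^{-3}t|\xi|^2+16t^2|\zeta|^2+\tfrac12|x''|^2 .
\end{align*}
Now apply Proposition \ref{chain} with $\theta=1/2$. The coefficient $\mu_j-2\mu_{j+1}^2$ is zero for $j<k$, at least $16t^2$ for $j=k$, and at least $11N^{-3}t+16t^2$ for $j>k$. The lower bound in that proposition is therefore at least $s\,x^TZ'x$. This means that $s\,x^T(G+\mu_0B_0)x\le|x|^2$ for both signs, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $a=6$ and $\tau=N^{-13}$, and take $N$ so large that $\tau\le\alpha/2$ and $2\cdot48^2\tau\le b$. Let $m$ be the first index with $t_m\le\tau$. Since $t_0^2\ge N-2-\ln N$, Theorem \ref{t1} gives $m>2^{2^{N/3}}/\alpha$. By \eqref{descent}, and by \eqref{compare} with $G=D$,
\[
\|W^{n+1}-W^n\|^2\le2\Phi(W^n)\le N/n .
\]
Taking $n=m-1$ shows that $t_m\ge\tau/2$ for large $N$.

Put $\varepsilon_n=\|W^n\|_\op-1$, which is nonnegative because $W^n_{00}=1$. For $n\ge m$ we have $\varepsilon_n\le\tau\le\alpha/2$, so the definition of $\Psi$ gives
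\begin{equation}\label{epsphi}
\varepsilon_n^2\le2\Phi(W^n).
\end{equation}
Let $\ell\ge0$ be the least integer such that
\begin{equation}\label{defl}
\varepsilon_n\ge(bt_n)^{2^\ell}\qquad\text{for all }n\ge m .
\end{equation}
Proposition \ref{improve} with $k=d-1$ shows that $\ell$ exists and that $\ell\le d-1=N-2$. Taking $n=m$ gives $(b\tau/2)^{2^\ell}\le\sqrt{N/m}$. Thus $2^\ell$ is at least a constant times $2^{N/3}/\ln N$, and $\ell\ge N/4$ for large $N$.

We verify the hypotheses of Proposition \ref{slow} with $p=2^{\ell+1}$. Condition (i) follows from \eqref{epsphi} and \eqref{defl}. Put $k=\ell-1$. By the minimality of $\ell$, some $n\ge m$ satisfies $\varepsilon_n<(bt_n)^{2^k}$. Then $t_n>0$, and $W^n$ is flat by Proposition \ref{improve}. This is (ii). Finally, suppose that $0<t_n\le\tau$ and $\Phi(W^n)\le(48t_n)^p$. Then \eqref{epsphi} gives
\[
\varepsilon_n\le\sqrt2\,(48t_n)^{2^{k+1}}\le(bt_n)^{2^k},
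\]
so $W^n$ is flat by the same proposition. This is (iii).
\end{proof}

\section{The worst case among all linear constraints}

In this section we consider ADA with a fixed $\alpha>0$ and prove Theorem \ref{t3}.

\subsection{An upper bound for every subspace}

We use the following fact from linear algebra. If two affine subspaces intersect, then the distance from a point of the first to the intersection is at most a constant times its distance to the second. The next proposition is Sturm's argument \cite{Sturm}, applied to the set $\mathcal C$ of contractions.

\begin{proposition}\label{holder}
Let $\E$ be an affine space of real $L\times L$ matrices. Suppose that it contains a contraction $E^\star$ with exactly $m$ singular values equal to $1$, and put $d=\min(m,L-1)$. Then there is a constant $C$ such that
\[
\dist(E,\E\cap\mathcal C)\le C\dist(E,\E)^{2^{-d}}\qquad\text{for all }E\in\mathcal C .
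\]
\end{proposition}

\begin{proof}
Put $\varepsilon=\dist(E,\E)$. This is bounded on $\mathcal C$, so it suffices to obtain any exponent that is at least $2^{-d}$. If $L=1$, the exponent $1$ is clear. The exponent $1$ also holds if $\E$ contains a matrix of operator norm less than $1$: project $E$ onto $\E$ and move a distance $O(\varepsilon)$ towards that matrix. These cases cover $d=0$, and we proceed by induction on $d$.

In the remaining case $\E$ misses the interior of $\mathcal C$. By separation, and since $E^\star\in\E$, there is an $H\ne0$ with $\scal{H,A}=\|H\|_*$ for all $A\in\E$. After orthogonal changes of bases, $H=\diag(h_0,\dots,h_{k-1},0,\dots,0)$ with $h_i>0$. Then $\sum_{i<k}h_i(1-E_{ii})=O(\varepsilon)$, and every term is nonnegative. The rows and columns of $E$ have norm at most $1$, so
\[
E=(I_k\oplus E')+O(\sqrt\varepsilon),
\]
where the lower right block $E'$ of $E$ is a contraction. In particular, $E^\star$ is the direct sum of $I_k$ and a contraction with $m-k$ singular values equal to $1$.

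If $k=L$, we are done. Otherwise $E'$ lies within $O(\sqrt\varepsilon)$ of the affine space $\{A:I_k\oplus A\in\E\}$. The induction hypothesis applies to this space with $d-k$ in place of $d$, and gives the exponent $2^{-(d-k)-1}\ge2^{-d}$.
\end{proof}

\begin{theorem}\label{upper}
Let $\M$ be any subspace of real $N\times N$ matrices, and let $F$ be arbitrary. Let $r=\rank(X^\star)$, let $m$ be the number of singular values of $F-\Lambda^\star/2$ equal to $1$, and put $d=\min(m,N-r-1)$. If $d\le0$, then ADA converges geometrically. Otherwise it converges with degree at most $d$.
\end{theorem}

\begin{proof}
If $r=N$, then $\B=\{W^\star\}$, and Propositions \ref{growth} and \ref{fast} apply with $\ell=0$. Let $r<N$ and put $\E=\{E:W_0+UEV^T\in\A\}$, in the notation of \eqref{Bset}. Given $W\in\A$ near $W^\star$, let $W_0+UEV^T$ be its nearest point in $\B$, at distance $\varepsilon$. Then $\dist(E,\E)=O(\varepsilon)$. Propositions \ref{holder} and \ref{growth} give
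\[
\dist(W,\Sol)=O\big(\varepsilon^{2^{-d}}\big)=O\big(\Phi(W)^{2^{-d-1}}\big),
\]
and Proposition \ref{fast} completes the proof.
\end{proof}

This proves Theorem \ref{t3}(a).

\subsection{Sharpness for Hankel matrices}\label{sec:hankel}

Let $\M$ be the Hankel matrices, let $X^\star\in\M$ have rank $r\le N-2$, and put $d=N-r-1$ and $D=D_d$. Identify a vector $u$ with the polynomial $\sum u_iz^i$. We use the classical description of the kernel of a singular square Hankel matrix \cite[Part I, Chapter 5]{HR}: there is a nonzero real polynomial $q$ of degree at most $r$ such that
\[
\ker X^\star=\{q\phi:\deg\phi\le d\}.
\]
Orthonormalize $z^dq,z^{d-1}q,\dots,q$ in this order. We obtain an orthonormal basis $q\phi_0,\dots,q\phi_d$, where $\phi_j$ vanishes to order exactly $j$ at the origin. Let $U$ have these columns. Since $X^\star$ is symmetric, we may take $V=U$ in \eqref{Bset}.

A matrix $A$ lies in $\M^\perp$ precisely when the polynomial $\sum A_{ij}z^{i+j}$ vanishes. For $A=UEU^T$ this polynomial is $q^2\pi(E)$, where
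\[
\pi(E)=\sum_{i,j=0}^dE_{ij}\phi_i\phi_j .
\]
Set
\[
W^\star=W_0+UDU^T,\qquad \A=W^\star+\M^\perp .
\]
Since $\nabla\Psi(W^\star)=\frac\alpha2X^\star\in\M$, the matrix $W^\star$ minimizes $\Psi$ on $\A$. We will choose $F$ in $\A$. The slow direction will be the unit vector
\[
Q=UA_dU^T\in\M^\perp,\qquad A_d=\big(e_{d-1}e_d^T-e_de_{d-1}^T\big)/\sqrt2 .
\]

\begin{proposition}\label{line}
If $W\in\A$ and $\varepsilon=\dist(W,\B)\le1$, then
\[
\|W-W^\star\|=O\big(\varepsilon^{2^{-d}}\big),\qquad \dist(W-W^\star,\mathbb RQ)=O\big(\varepsilon^{2^{1-d}}\big).
\]
In particular $\Sol=\{W^\star\}$.
\end{proposition}

\begin{proof}
Write the nearest point of $\B$ as $W^\star+UEU^T$. Then $D+E$ is a contraction, and the coefficients of $\pi(E)$ are $O(\varepsilon)$.

For $j<d$, the coefficient of $z^{2j}$ in $\pi(E)$ is a nonzero multiple of $E_{jj}$ plus a combination of entries whose row or column index is less than $j$. Also, row $j$ and column $j$ of $E$ have squared norm at most $2|E_{jj}|$, because $D+E$ is a contraction. By induction $E_{jj}=O(\varepsilon^{2^{-j}})$, and row and column $j$ are $O(\varepsilon^{2^{-j-1}})$.

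All entries other than $E_{d-1,d}$, $E_{d,d-1}$ and $E_{dd}$ are thus $O(\varepsilon^{2^{1-d}})$. Consequently so is the polynomial
\[
(E_{d-1,d}+E_{d,d-1})\phi_{d-1}\phi_d+E_{dd}\phi_d^2 .
\]
Since $\phi_{d-1}\phi_d$ and $\phi_d^2$ are linearly independent, we get $E=yA_d+O(\varepsilon^{2^{1-d}})$ with $y=O(\varepsilon^{2^{-d}})$.
\end{proof}

\begin{proposition}\label{curve}
For small real $y$ there are matrices $G(y)\in\A$ with
\[
G(y)=W^\star+yQ+O(y^2),\qquad \Phi(G(y))=O\big(|y|^{2^{d+1}}\big).
\]
\end{proposition}

\begin{proof}
We first construct substitutes for the matrices $B_j$ of Section \ref{sec:stall}. Let $1\le j<d$. The products $\phi_i\phi_l$ with $i,l\ge j$ span the polynomials of degree at most $2d$ that are divisible by $z^{2j}$. So $\phi_{j-1}\phi_{j+1}$ is a combination of these products. The coefficient of $\phi_j^2$ in it is nonzero, as one sees by comparing the terms in $z^{2j}$. After scaling we obtain a symmetric matrix $A_j$ with
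\[
\pi(A_j)=0,\qquad (A_j)_{jj}=-s_j,
\]
whose only nonzero entries outside the block $i,l\ge j$ are at $(j-1,j+1)$ and $(j+1,j-1)$.

Let $u,v\in\mathbb R^{d+1}$ be unit vectors. Put $w_j=(s_ju_j+v_j)/2$ for $j<d$, put $w_d=0$, and define $\omega\ge0$ by
\[
\omega^2=2-2u^TDv=\sum_{j<d}(s_ju_j-v_j)^2+u_d^2+v_d^2 .
\]
Then $|u-Dw|\le\omega$ and $|v-w|\le\omega$. Write $w_{>j}$ and $w_{\ge j}$ for the tails of $w$. For $1\le j\le d$ we have
\begin{align*}
u^TA_jv&=w^TDA_jw+O\big(\omega|w_{\ge j-1}|+\omega^2\big),\\
w^TDA_jw&=-w_j^2+O\big(|w_j||w_{>j}|+|w_{>j}|^2\big).
\end{align*}
The second formula has no term in $w_{j-1}w_{j+1}$. For $j<d-1$ that term cancels because $s_{j-1}=-s_{j+1}$, and for $j=d-1$ it vanishes because $w_d=0$. For $j=d$ both sides of the formula are zero.

By Young's inequality there is therefore a constant $C$, independent of $u$ and $v$, such that for all sufficiently small $\mu\ge0$
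\begin{equation}\label{young}
-2\mu\,u^TA_jv\ge\mu w_j^2-C\mu|w_{>j}|^2-C\mu^2|w_{\ge j-1}|^2-\omega^2/d .
\end{equation}
For $j=d$ this also holds with $-A_d$ in place of $A_d$.

Put $\mu_d=|y|$ and $\mu_{j-1}=2Cd\,\mu_j^2$ for $1\le j\le d$. For small $y$ these numbers are nondecreasing in $j$. Let $E=yA_d+\sum_{j=1}^{d-1}\mu_jA_j$. Summing \eqref{young} over $j$ gives
\[
2-2u^T(D+E)v\ge-C\mu_1^2w_0^2+\sum_{i=1}^{d-1}\big(\mu_i-Cd\,\mu_{i-1}-Cd\,\mu_{i+1}^2\big)w_i^2 .
\]
The coefficient in the sum equals $\mu_i/2-2C^2d^2\mu_i^2$, which is nonnegative for small $y$. Since $|w_0|\le1$, we conclude that
\[
\|D+E\|_\op\le1+C\mu_1^2/2=1+O\big(|y|^{2^d}\big).
\]
The matrix $G(y)=W^\star+UEU^T$ lies in $\A$ because $\pi(E)=0$. Its distance to $\B$ is $O(|y|^{2^d})$, and \eqref{three} gives the bound on $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Let $p=2^{d+1}$, and choose $a\ge1$ such that $\Phi(G(y))\le(a|y|)^p$ for small $y$. Let $\Omega$ be the set of $W\in\A$ with
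\[
0<t:=\|W-W^\star\|\le\tau,\qquad \dist(W-W^\star,\mathbb RQ)<t/5 .
\]
If $\tau$ is small, every $W\in\Omega$ is flat. Indeed, $y=\scal{W-W^\star,Q}$ satisfies $|y|\le t$, and $\|G(y)-W\|\le t/5+O(t^2)\le t/4$.

Suppose next that $W\in\A$ has $0<t\le\tau$ and $\Phi(W)\le(8at)^p$. Proposition \ref{growth} gives $\dist(W,\B)=O(t^{2^d})$, and Proposition \ref{line} then gives $\dist(W-W^\star,\mathbb RQ)=O(t^2)$. After decreasing $\tau$, it follows that $W\in\Omega$.

Take any $F\in\Omega$, for example $F=W^\star+\tau Q$. Since $\Sol=\{W^\star\}$, ADA gives $W^n\to W^\star$ and $X^n\to X^\star$. We have just verified conditions (ii) and (iii) of Proposition \ref{slow}, and condition (i) follows from Propositions \ref{line} and \ref{growth}. Hence ADA converges with degree $d=N-r-1$.
\end{proof}

\end{document}
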